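\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inv}{^{-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}

\begin{document}

\title{Weak Identification in Factor Models: Universality with Unrestricted Loadings and Valid Plug-In Tests with Dedicated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies weak identification in low-dimensional factor models beyond two factors. With unrestricted loadings and enough factors, factor models are universal. Every nonempty compact semialgebraic set is, after a translation, an identified set for factor variances. Every Gaussian minimum distance model with a polynomial mean on a ball is, up to independent uninformative components, a limit experiment of a Gaussian factor model. Hence there are factor models in which no reparameterization makes the nuisance parameters strongly identified, and deciding identification is complete for the universal theory of the reals. The conclusion reverses when each variable measures a single factor. Suppose the errors are independent of each other and of the factors, the factor covariance matrix is bounded away from singularity, and nuisance variances are estimated without sign restrictions. Under moment and compactness conditions, the chi-squared specification test and the plug-in Anderson--Rubin test for a factor variance or a nonzero loading then control asymptotic size with textbook degrees of freedom, however many factors are weakly identified.
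\end{abstract}

\section{Introduction}

Economists often measure latent skills and investments with a factor model for a fixed set of noisy variables; examples include Cunha and Heckman (2008), Heckman, Pinto, and Savelyev (2013), and Attanasio et al.\ (2020). Anderson and Rubin (1956) characterize identification with one or two factors and give a sufficient condition in general. Near points where identification fails, standard inference is unreliable. Cox (2024) reparameterizes the one-factor model, and the two-factor model with two loadings assumed nonzero, so that a single factor variance is the only weakly identified parameter. The other parameters can then be estimated and plugged into the tests of Stock and Wright (2000), which avoids a conservative projection.

Applications often have more factors. This raises two questions. What forms can weak identification take in a factor model? And when can the nuisance parameters be plugged in?

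With unrestricted loadings, we show that the answer to the first question is every polynomial form. Any nonempty compact semialgebraic set is a translate of an identified set (Theorem \ref{thm:sets}). More importantly for inference, take any polynomial map $\mu$ and the problem of observing $X\sim N(\mu(u),I)$ with $u$ in a ball. There is a Gaussian factor model with a weak identification limit that consists of exactly this problem and independent components that are uninformative about $u$ (Theorem \ref{thm:limit}). The parameter $u$ is a vector of centered factor variances, and no bound on a variance is binding. The number of factors depends on the set or the map. The construction relies on loadings of order $n^{-1/4}$, a regime pointed out by Cox (2024).

A weak identification theory for all factor models must therefore contain one for all polynomial minimum distance models on a ball. In particular, the reparameterization program cannot be completed: the plug-in Anderson--Rubin (AR) test can have null rejection probability arbitrarily close to one, and its statistic does not depend on the parameterization (Corollary \ref{cor:plug}). Nor can the program of Anderson and Rubin (1956) be completed with a condition that can be checked in polynomial time, unless $\mathrm{P}=\mathrm{NP}$ (Corollary \ref{cor:complexity}).

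We then answer the second question for \emph{dedicated} measurement systems, in which each variable loads on one factor. This is the usual specification in studies of skill formation and in confirmatory factor analysis. Here weakly identified nuisance factors can be plugged in at no cost in degrees of freedom (Theorem \ref{thm:dedicated}). The result holds for any number of factors and is uniform over their identification strengths. It requires independent errors and a factor covariance matrix bounded away from singularity, and the minimization must allow negative estimates of the nuisance variances. It covers the classical likelihood ratio test of fit.

The closest work on the first question is Tun\c{c}el, Vavasis, and Xu (2023). They prove that deciding whether a covariance matrix has an $m$-factor decomposition is NP-hard, and that the variant in which the diagonal part may have either sign is complete for the existential theory of the reals. We borrow their use of a Schur complement to turn a free diagonal entry into a free off-diagonal entry. They do not study limit experiments or the complexity of identification. Wilson and Worcester (1939) give an early example with two isolated decompositions, and Bekker and ten Berge (1997) prove generic identification below the Ledermann bound. Universality theorems of the kind in Theorem \ref{thm:sets} go back to Mn\"ev (1988). Han and McCloskey (2019) give a method for finding reparameterizations, and Andrews and Mikusheva (2016) bound the AR statistic when the curvature of the null hypothesis is bounded.

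The closest work on the second question is Guggenberger, Kleibergen, Mavroeidis, and Chen (2012). They show that the plug-in AR test is valid with weak nuisance parameters in the homoskedastic linear instrumental variables model. Our proof extends the conditioning idea behind that result to a nonlinear model whose weak parameters interact and may drift at different rates. The treatment of nonnormality follows Amemiya and Anderson (1990), who study identified models. Drton (2009) derives nonstandard limits of the likelihood ratio statistic at singular points of factor models. Inoue, Jord\`a, and Kuersteiner (2025) state a validity theorem for the plug-in AR test in nonlinear moment models. We do not use it, and Corollary \ref{cor:plug} shows that its conclusion does not hold in all factor models.

Section 2 describes the model. Section 3 treats unrestricted loadings. Section 4 treats dedicated measurements. Section 5 concludes. The Appendix contains the proofs.

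\section{A Low-Dimensional Factor Model}

We observe an iid sample of $p$-vectors
\begin{equation}
W_i=\Lambda f_i+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $m$ factors have mean zero and covariance matrix $\Sigma$. The errors have mean zero and diagonal covariance matrix $\Phi$, and are uncorrelated with the factors. The first $m$ rows of $\Lambda$ are $I_m$, and we call the first $m$ variables the \emph{anchors}. Write $\gamma$ for the free elements of $(\Lambda,\Sigma,\Phi)$, $q$ for their number, $\beta=(\beta_1,\dots,\beta_m)$ for the factor variances, and $\Omega(\gamma)=\Lambda\Sigma\Lambda'+\Phi$.

\begin{definition}
An $m$-factor decomposition of $\Omega$ is a pair of positive semidefinite matrices $(L,\Phi)$ with $\Omega=L+\Phi$, $\operatorname{rank}L\le m$, and $\Phi$ diagonal. It is identified if $\Omega$ has no other $m$-factor decomposition, and locally identified if it is isolated among them.
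\end{definition}

This definition uses no normalization. If the leading $m\times m$ block of $L$ is nonsingular, that block is $\Sigma$ and the decomposition corresponds to a unique $\gamma$, which we call \emph{admissible}.

Given $\Omega$, let $R$ be the $m\times(p-m)$ matrix of covariances between anchors and non-anchors. Let $\Sigma(\beta)$ be the covariance matrix of the anchors with its diagonal replaced by $\beta$. Taking a Schur complement shows that the admissible $\gamma$ with $\Omega(\gamma)=\Omega$ correspond to the $\beta$ for which $\Sigma(\beta)$ is positive definite,
\begin{equation}\label{eq:schur}
[R'\Sigma(\beta)\inv R]_{jl}=\Omega_{jl}\quad\text{for all distinct non-anchors }j,l,
\end{equation}
and the implied error variances are nonnegative. These are $\Omega_{aa}-\beta_a$ for an anchor and $\Omega_{jj}-[R'\Sigma(\beta)\inv R]_{jj}$ for a non-anchor. There are $k=p(p+1)/2$ moments. With unrestricted loadings, $k-q$ equals the number of equations in (\ref{eq:schur}) minus $m$.

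Let $S_n=n\inv\sum_iW_iW_i'$, and let $\widehat V_n$ be the sample covariance matrix of $\vech(W_iW_i')$. The GMM objective function is
\begin{equation}
Q_n(\gamma)=n\,\vech(S_n-\Omega(\gamma))'\,\widehat V_n\inv\,\vech(S_n-\Omega(\gamma)).
\end{equation}
The plug-in AR statistic for a hypothesis with $s$ restrictions is the infimum of $Q_n$ under the hypothesis. Its \emph{textbook} critical value is $\chi^2_{1-\alpha,k-q+s}$, the $1-\alpha$ quantile of the chi-squared distribution with $k-q+s$ degrees of freedom. Stock and Wright (2000) justify this value when the nuisance parameters are strongly identified. The case $s=0$ is the J-test of the specification.

\section{Unrestricted Loadings}

We start with identified sets. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

\begin{theorem}\label{thm:sets}
Let $K\subset\R^d$ be nonempty, compact, and semialgebraic. There are $m$, $p$, a constant $b_0$, and a positive definite $p\times p$ matrix $\Omega$ such that every $m$-factor decomposition of $\Omega$ has $\Sigma$ and $\Phi$ positive definite, and the set of values of $(\beta_1-b_0,\dots,\beta_d-b_0)$ over these decompositions is $K$.
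\end{theorem}

The source of this flexibility is already present in two correlated factors. Suppose their covariance is $-1$, and use one equation in (\ref{eq:schur}) to set the last entry of their inverse covariance matrix to one. Then, for some $z>0$, the covariance matrix and its inverse are
\begin{equation}\label{eq:square}
\begin{bmatrix}1/z&-1\\-1&1+z\end{bmatrix}\quad\text{and}\quad
M(z)=\begin{bmatrix}z^2+z&z\\z&1\end{bmatrix}.
\end{equation}
The equations in (\ref{eq:schur}) are linear in $\Sigma\inv$, so they have access to both $z$ and $z^2$. Sums and squares generate all polynomials.

The next theorem is our main result on unrestricted loadings. It describes the entire model in an $n^{-1/2}$ neighborhood of a drifting covariance matrix.

\begin{theorem}\label{thm:limit}
Let $\mu:\R^d\to\R^{k_0}$ be a polynomial map, where $k_0=h(h-1)/2$ for an integer $h\ge2$. There are $m$ and $p$ with $k-q=k_0-d$, a constant $b_0$, and symmetric matrices $\Omega_n^0$ with a positive definite limit, for which the following holds. Let $u(\gamma)=(\beta_1-b_0,\dots,\beta_d-b_0)$. The entries of $\sqrt n\vech(\Omega(\gamma)-\Omega^0_n)$ can be split into $H_{1n}(\gamma)\in\R^{k_0}$ and $H_{2n}(\gamma)\in\R^{k-k_0}$ so that:
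\begin{enumerate}
\item[(a)] Any sequence of $m$-factor decompositions of matrices $\Omega_n^0+O(n^{-1/2})$ eventually corresponds to parameters $\gamma_n$ in a compact set on which $\Sigma$ and $\Phi$ are positive definite. Every limit point of $(u(\gamma_n),H_{1n}(\gamma_n))$ has the form $(u,\mu(u))$ with $\|u\|\le1$.
\item[(b)] For every $\|u\|<1$ and $\xi\in\R^{k-k_0}$, there are admissible $\gamma_n$, for large $n$, with $u(\gamma_n)=u$, $H_{2n}(\gamma_n)=\xi$, and $H_{1n}(\gamma_n)\to\mu(u)$, uniformly for bounded $\xi$.
\item[(c)] With Gaussian data, the experiments in (b), indexed by $(u,\xi)$, converge to the experiment of observing independent vectors
\[
X\sim N(\mu(u),I_{k_0})\quad\text{and}\quad Y\sim N(\xi,V_2),
\]
where $V_2$ is a fixed positive definite matrix. Also, $\sqrt n\vech(S_n-\Omega_n^0)$ converges in distribution to $(X,Y)$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} \textbf{3.1.} The form of $k_0$ is no restriction, since zero coordinates can be appended to $\mu$. They add only ancillary noise.

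\textbf{3.2.} Part (b) says that the polynomial model is contained in the factor model. Part (a) says that the factor model locally contains nothing else, even when all normalizations and zero error variances are allowed. The number of overidentifying restrictions is also the same in the two models.

\textbf{3.3.} By the asymptotic representation theorem (van der Vaart 1998, Theorem 15.1), the limiting power function of any sequence of tests along the sequences $(u,0)$ is the power function of a randomized test based on $X$. Thus, bounds on power and impossibility results for the polynomial model transfer to a factor model.

\textbf{3.4.} The models constructed have many factors relative to the number of variables. We make no claim about which sets or experiments occur for a given small $m$. \qed\medskip

We draw three consequences. The first concerns plug-in tests.

\begin{corollary}\label{cor:plug}
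In Theorem \ref{thm:limit}, take Gaussian data along a sequence in (b) with $u_1=0$. The plug-in AR statistic for $H_0:\beta_1=b_0$, minimized over admissible parameters, converges in distribution to
\[
\min\{\|X-\mu(v)\|^2:\ \|v\|\le1,\ v_1=0\}.
\]
In particular, for every $\alpha\in(0,1)$ and $\eta>0$, there is a factor model in which the textbook test has limiting null rejection probability above $1-\eta$.
\end{corollary}

The second consequence concerns conditions for identification. The class $\exists\R$ consists of the decision problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP. The class $\forall\R$ consists of the complementary problems.

\begin{corollary}\label{cor:complexity}
Let $m$ and $p$ be part of the input.
\begin{enumerate}
\item[(a)] Deciding whether a rational positive definite $\Omega$ has an $m$-factor decomposition is $\exists\R$-complete.
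\item[(b)] Deciding whether a rational $\gamma$ with positive definite $\Sigma$ and $\Phi$ is identified is $\forall\R$-complete. Deciding whether it is locally identified is $\forall\R$-hard.
\end{enumerate}
\end{corollary}

The third consequence concerns estimation at identified points.

\begin{corollary}\label{cor:rate}
For every integer $N\ge1$, there is a model with at most $14N$ factors, an identified $\gamma_0$ with positive definite $\Sigma$ and $\Phi$, and admissible $\gamma_n$ such that $\Omega(\gamma_n)-\Omega(\gamma_0)=O(n^{-1/2})$ and
\[
\beta_1(\gamma_n)-\beta_1(\gamma_0)=n^{-1/2^N}.
\]
With Gaussian data, no estimator of $\beta_1$ has error $o_p(n^{-1/2^N})$ under both $\gamma_0$ and $\gamma_n$.
\end{corollary}

\textbf{Remarks.} \textbf{3.5.} The plug-in AR statistic is unchanged by reparameterization. If some reparameterization made the nuisance parameters strongly identified in Corollary \ref{cor:plug}, the textbook test would be valid. So no such reparameterization exists. This failure is not caused by the bounds on variances studied in Cox (2020), since those bounds are slack by Theorem \ref{thm:limit}(a).

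\textbf{3.6.} Corollary \ref{cor:complexity}(b) rules out, unless $\mathrm{P}=\mathrm{NP}$, any necessary and sufficient condition for identification that holds for all $m$ and can be checked in polynomial time. This includes any condition on the ranks of polynomially many explicitly given matrices. \qed

\section{Dedicated Measurements}

Now let $m\ge2$, and partition the variables into blocks $B_1,\dots,B_m$, each with at least two elements. Block $B_a$ contains anchor $a$. Variable $j\in B_a$ has loading $\lambda_j$ on factor $a$ and is restricted to have zero loadings on the other factors. The factor covariances $\sigma_{ab}$ are unrestricted. Thus $q=(p-m)+m(m+1)/2+p$, and $k>q$.

Following Cox (2024), let $\rho_j=\lambda_j\beta_a$ for each non-anchor $j\in B_a$, and let $\omega_j=\Omega_{jj}$. The vector $\pi$ that collects the $\rho_j$, the $\omega_j$, and the $\sigma_{ab}$ with $a<b$ consists of entries of $\Omega$. The model can be parameterized by $(\pi,\beta)$, and derivatives below refer to these coordinates. For non-anchors $j,l\in B_a$ and $j'\in B_b$ with $j\ne l$ and $a\neq b$, the remaining moments are
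\begin{equation}\label{eq:dedicated}
\Omega_{jl}=\frac{\rho_j\rho_l}{\beta_a},\qquad
\Omega_{jb}=\frac{\rho_j\sigma_{ab}}{\beta_a},\qquad
\Omega_{jj'}=\frac{\rho_j\rho_{j'}\sigma_{ab}}{\beta_a\beta_b}.
\end{equation}

\begin{definition}
Factor $a$ is weak at $\gamma$ if $\partial\Omega/\partial\beta_a=0$. The set of weak factors is $\cW(\gamma)$.
\end{definition}

Call a factor \emph{isolated} if it is uncorrelated with all other factors. By (\ref{eq:dedicated}), a weak factor is of one of three types:
\begin{enumerate}
\item all its non-anchor loadings are zero, and it is not isolated;
\item all its non-anchor loadings are zero, and it is isolated;
\item exactly one of its non-anchor loadings is nonzero, and it is isolated.
\end{enumerate}
Any number of factors can be near these configurations at once, each at its own rate.

\begin{assumption}\label{ass}
The distribution $F$ of $(f_i,\epsilon_i)$ and $\Lambda$ range over a class $\mathcal F$ with the following properties, for constants $C,\delta>0$. The vector $f_i$ and the $p$ errors are mutually independent with mean zero. $E\|(f_i,\epsilon_i)\|^{4+\delta}\le C$. The smallest eigenvalue of the variance of $\vech(W_iW_i')$ is at least $C\inv$. The parameter $\gamma$ lies in a compact set $\Gamma$ on which $\Sigma$ and $\Phi$ are positive definite.
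\end{assumption}

Let $\cA$ be a possibly empty set of factors of interest. Let $\gamma_\cA$ collect their covariance matrix and the loadings and error variances of their blocks. We test $H_0:r(\gamma_\cA)=r_0$, where $r$ takes values in $\R^s$ and is continuously differentiable near $\Gamma$, with a derivative of rank $s$ on $\Gamma$. Define
\begin{equation}
AR_n(r_0)=\inf\{Q_n(\gamma):r(\gamma_\cA)=r_0\},
\end{equation}
where \emph{no sign or definiteness restrictions are imposed} on $\Sigma$ or $\Phi$ beyond those needed for $r$ to be defined.

Some weak factors of interest may remain undetermined by the hypothesis. We count them by
\begin{equation}
e=\max_{\gamma\in\Gamma}\left\{|\cW(\gamma)\cap\cA|-\operatorname{rank}\frac{\partial r}{\partial\beta_{\cW(\gamma)\cap\cA}'}\right\}.
\end{equation}
Always $e\le|\cA|$. Weak factors outside $\cA$ do not contribute to $e$.

\begin{theorem}\label{thm:dedicated}
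Consider a dedicated measurement system satisfying Assumption \ref{ass}, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] With $r_0$ equal to the true value of $r$,
\[
\limsup_{n\to\infty}\ \sup_{\mathcal F}\ P\big(AR_n(r_0)>\chi^2_{1-\alpha,\,k-q+s+e}\big)\le\alpha.
\]
\item[(b)] If $e=0$, equality holds whenever $\mathcal F$ contains a distribution under which no factor is isolated and every factor has a nonzero non-anchor loading.
\item[(c)] If $\cA$ is empty, (a) and (b) also hold for the Gaussian likelihood ratio statistic
\[
n\inf\{\tr(\Omega(\gamma)\inv S_n)-\log\det(\Omega(\gamma)\inv S_n)-p\},
\]
where the only restriction on $\gamma$ is that $\Omega(\gamma)$ be positive definite.
\end{enumerate}
\end{theorem}

Table \ref{tab} lists common hypotheses for which $e=0$, so that the textbook critical value is valid.

\begin{table}[ht]
\centering
\small
\caption{Hypotheses with Textbook Degrees of Freedom}\label{tab}
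\begin{tabular}{llll}
\hline\hline
Hypothesis&$r$&$\cA$&Additional Assumption on $\Gamma$\\
\hline
Specification&none&$\emptyset$&-\\
Factor variance&$\beta_a$&$\{a\}$&-\\
Anchor error variance&$\omega_a-\beta_a$&$\{a\}$&-\\
Loading&$\rho_j/\beta_a$&$\{a\}$&$\lambda_j\ne0$\\
Other error variance&$\omega_j-\rho_j^2/\beta_a$&$\{a\}$&$\lambda_j\ne0$\\
Factor correlation&$\sigma_{ab}/\sqrt{\beta_a\beta_b}$&$\{a,b\}$&$\sigma_{ab}\ne0$ and $\lambda_j\ne0$\\
\hline
\end{tabular}

\smallskip
{\em Note:} $j$ denotes a non-anchor in $B_a$.
\end{table}

\textbf{Remarks.} \textbf{4.1.} To test a factor variance, the approach of Cox (2024) would plug in $\pi$ and project over the other $m-1$ variances, giving $k-q+m$ degrees of freedom. Theorem \ref{thm:dedicated} gives $k-q+1$. The bound is uniform over $r_0$, so inverting the test gives uniformly valid confidence sets.

\textbf{4.2.} The freedom in the minimization is needed. Suppose $\beta$ is confined to a compact subset of $(0,\infty)^m$ while $\pi$ is unrestricted near its true value, and every factor is of type 2. Whenever $\pi$ is within $O(n^{-1/2})$ of its true value, the moments in (\ref{eq:dedicated}) are $O(n\inv)$ uniformly in $\beta$. The J-statistic then converges to $\chi^2_{k-q+m}$, and the textbook test over-rejects.

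\textbf{4.3.} The proof shows why dedication matters. Each weak factor can be moved along a path that is asymptotically a straight line in the space of covariance matrices. The direction of the line is random and depends on how earlier factors were moved. However, it is asymptotically independent of the sampling error in the moments that the line changes. Each move therefore removes one degree of freedom, as a regression on an independent regressor would. \qed

\section{Conclusion}

The tractability of weak identification with one or two factors does not extend to all factor models. With unrestricted loadings and enough factors, any polynomial minimum distance model on a ball can appear in the limit. With dedicated measurements and independent errors, weak nuisance factors are harmless for the plug-in AR test and the test of fit, provided factor variances are bounded away from zero and estimated without sign restrictions. It remains open which patterns of cross-loadings preserve this property.

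\appendix
\section{Proofs}

\subsection{Encoding a System of Equations}

Call a system in $x\in\R^N$ \emph{separable} if it has the form
\begin{equation}\label{eq:system}
\sum_{i\in I_g}(a_{gi}x_i^2+b_{gi}x_i)=y_g,\qquad g=1,\dots,E,
\end{equation}
and every $i$ belongs to some $I_g$. Zero coefficients are allowed. Because $2xy=(x+y)^2-x^2-y^2$, any polynomial can be computed by appending unknowns one at a time. Each new unknown has a separable \emph{defining equation}, in which it appears linearly with coefficient one and all other unknowns are earlier ones.

Fix an integer $A\ge2$ and let $\mathcal B=[-(A-1),A-1]^N$. We build a covariance matrix $\Omega$ from (\ref{eq:system}).
\begin{enumerate}
\item Each unknown $x_i$ gets two anchors with covariance $-1$. They form \emph{cell} $i$.
\item Each unknown $x_i$ gets a pair of non-anchors. Both have covariance vector $(0,1)'$ with cell $i$. Their covariance with each other is $1$.
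\item Each equation $g$ gets a pair of non-anchors. For $i\in I_g$, their covariance vectors with cell $i$ are $(1,0)'$ and $(a_{gi},\,b_{gi}-(2A+1)a_{gi})'$. Their covariance with each other is $y_g+\sum_{i\in I_g}(b_{gi}A-a_{gi}A^2)$.
\item Every remaining pair $\{j,l\}$ of non-anchors gets its own \emph{slack} anchor, which has covariance $1$ with $j$ and with $l$. The covariance of $j$ and $l$ is $T$.
\item All other covariances are zero, and all variances equal $\bar\omega$.
\end{enumerate}
Let $m$ be the number of anchors. Write $R_{ij}$ for the covariance vector of cell $i$ with non-anchor $j$, and put $\psi_{jl}(x)=\sum_iR_{ij}'M(A+x_i)R_{il}$, with $M$ from (\ref{eq:square}). Choose $T\ge1+\max_{j,l}\max_{\mathcal B}|\psi_{jl}|$. Choose $\bar\omega$ larger than $2A+1$, than $T+2Tp+1$, and than the sum of the absolute off-diagonal entries in any row. Then $\Omega$ is positive definite. For a rational system, $\Omega$ can be taken rational and computed in time polynomial in the length of the system and of $A$.

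In step 4 we may skip any pair that is not correlated with a common cell, and give it covariance zero. We call this the \emph{sparse} version.

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(a)] Every $m$-factor decomposition of $\Omega$ has $\Sigma$ positive definite. It determines a solution $x$ of (\ref{eq:system}), and is determined by it, through $x_i=\beta_{(i)}-A-1$. Here $\beta_{(i)}$ is the factor variance for the second anchor of cell $i$.
\item[(b)] Every solution in $\mathcal B$ arises in this way, from a decomposition that is a rational function of $x$ and has all error variances at least one.
\item[(c)] Suppose no pair is skipped. Let $I$ be a set of unknowns, and suppose the derivative of (\ref{eq:system}) with respect to the unknowns outside $I$ is square and nonsingular at a solution in $\mathcal B$. Then so is the derivative of (\ref{eq:schur}) with respect to all factor variances other than $\beta_{(i)}$, $i\in I$.
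\end{enumerate}
\end{lemma}

\begin{proof}
Let $(L,\Phi)$ be a decomposition, and let $\Sigma$ be the anchor block of $L$. It is block diagonal, with one $2\times2$ block $\Sigma_i$ for each cell and one $1\times1$ block for each slack anchor. Since $L$ is positive semidefinite and $L_{jj}\le\bar\omega$,
\begin{equation}\label{eq:guard}
\bar\omega\,\Sigma_i\succeq R_{ij}R_{ij}'\quad\text{for every non-anchor }j.
\end{equation}
Both $(0,1)'$ and $(1,0)'$ occur among the $R_{ij}$, so $\Sigma_i\succeq(2\bar\omega)\inv I_2$. Likewise each slack block is at least $\bar\omega\inv$. Thus $\Sigma$ is positive definite and (\ref{eq:schur}) applies.

If $\Sigma_i$ has diagonal $(\beta',\beta_{(i)})$, the equation for the pair in step 2 reads
\[
(\Sigma_i\inv)_{22}=\frac{\beta'}{\beta'\beta_{(i)}-1}=1.
\]
It holds exactly when $\Sigma_i$ has the form (\ref{eq:square}) with $z=\beta_{(i)}-1=A+x_i>0$. Then the contribution of cell $i$ to the equation for the pair in step 3 is
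\[
a_{gi}(z^2+z)+(b_{gi}-(2A+1)a_{gi})z=a_{gi}x_i^2+b_{gi}x_i+b_{gi}A-a_{gi}A^2.
\]
So these equations are (\ref{eq:system}). Let $t_{jl}$ be the reciprocal of the factor variance of the slack anchor for $\{j,l\}$. It enters only one equation, which reads $t_{jl}+\psi_{jl}(x)=T$. The equation for a skipped pair holds identically. This proves (a).

If $x\in\mathcal B$ is a solution, then $1\le z\le2A-1$ in each cell and $1\le t_{jl}\le2T$. The factor variances are at most $2A$, and the diagonal entries of $R'\Sigma\inv R$ are at most $T+2Tp$. This proves (b).

For (c), note that $(\Sigma_i\inv)_{22}$ has a nonzero derivative in $\beta'$. So we may use the $(\Sigma_i\inv)_{22}$, the $x_i$, and the $t_{jl}$ as local coordinates for $\beta$. In these coordinates, the derivative of the equations from steps 2, 3, and 4 is block triangular. Its diagonal blocks are an identity matrix, the derivative of (\ref{eq:system}), and an identity matrix.
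\end{proof}

Below, we order the anchors so that $\beta_i=\beta_{(i)}$ for the unknowns of interest, and set $b_0=A+1$.

\subsection{Proof of Theorem \ref{thm:sets}}

A closed semialgebraic set is a finite union of sets of the form $\{u:g_{l1}(u)\ge0,\dots,g_{lJ}(u)\ge0\}$ with polynomial $g_{lj}$ (Bochnak, Coste, and Roy 1998, Theorem 2.7.2). The $l$th piece of $K$ is the projection of the compact algebraic set
\[
\{(u,v):g_{lj}(u)=v_{lj}^2\text{ for all }j,\ \ v_{l'j}=0\text{ for all }j\text{ and }l'\ne l\}.
\]
The union of these sets is the zero set of one polynomial, a product of sums of squares. Compute this polynomial by defining equations, and add an equation that sets it to zero. The resulting separable system has a compact solution set that projects onto $K$. Choose $A$ so that the solution set lies in $\mathcal B$, and apply Lemma \ref{lem}(a) and (b). \qed

\subsection{Proof of Theorem \ref{thm:limit}}

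\emph{The model.} Index the coordinates of $\mu$ by pairs $j<l$ in $\{1,\dots,h\}$. Start with unknowns $u_0,u_1,\dots,u_d$ and the equation $\sum_{i=0}^du_i^2=1$. Append defining equations so that, for each pair, a separate unknown $x_{jl}$ equals $\mu_{jl}(u_1,\dots,u_d)$. This system has $E=N-d$ equations. Choose $A$ so that its compact solution set lies in $\mathcal B$.

Carry out the construction with $h$ additional non-anchors, called \emph{probes}. For $j<l$, probes $j$ and $l$ have covariance vectors $(1,0)'$ and $(0,1)'$ with the cell of $x_{jl}$. They are uncorrelated with the cells of all other unknowns not assigned to them in this way. In step 4, give a slack anchor to every remaining pair of non-anchors except the pairs of two probes.

Call the equations in (\ref{eq:schur}) for all pairs other than pairs of probes the \emph{core equations}. Probes enter them only through additional slack pairs, so the analysis in Lemma \ref{lem} applies to them unchanged. Two probes share one cell and no slack anchor. Hence, at a solution of the core equations,
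\begin{equation}\label{eq:probe}
[R'\Sigma(\beta)\inv R]_{jl}=A+\mu_{jl}(u)\quad\text{for probes }j<l.
\end{equation}
With $n_s$ slack anchors, there are $N+E+n_s+k_0$ pairs of non-anchors and $m=2N+n_s$. So $k-q=k_0-d$.

Define $\Omega_n^0$ as follows. Multiply each covariance between a probe and a non-probe by $n^{-1/4}$, set each covariance between two probes to $An^{-1/2}$, and set the variance of each probe to one. The limit $\Omega^0$ is positive definite, and under it the probes have identity covariance matrix and are uncorrelated with the other variables. Let $H_{1n}$ consist of the entries for pairs of probes.

For $\Omega_n=\Omega_n^0+O(n^{-1/2})$, let $\widetilde\Omega_n$ be the covariance matrix obtained by multiplying each probe by $n^{1/4}$. This rescaling does not affect $\Sigma$ or the validity of (\ref{eq:schur}). Every off-diagonal entry of $\widetilde\Omega_n$, except those for pairs of probes, is within $O(n^{-1/4})$ of its value in the construction. The entries for pairs of probes are $A$ plus the entries of $H_{1n}$.

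\emph{Part (a).} Apply the argument for (\ref{eq:guard}) to a decomposition of $\Omega_n$, using only non-anchors that are not probes. Each cell has such variables with covariance vectors tending to $(0,1)'$ and $(1,0)'$. Each slack anchor has one with covariance tending to $1$. So the diagonal blocks of $\Sigma_n$ have eigenvalues bounded away from zero. The entries of $\Sigma_n$ outside these blocks are entries of $\Omega_n$ and tend to zero. Hence $\Sigma_n$ and $\Sigma_n\inv$ are eventually bounded.

Pass to a subsequence along which the factor variances converge, and take limits in (\ref{eq:schur}) for $\widetilde\Omega_n$. The limit solves the core equations, so it corresponds to a solution of the system. In particular, $\|u\|\le1$. Equation (\ref{eq:probe}) gives $H_{1n}\to\mu(u)$. The error variances have limits of at least one, by Lemma \ref{lem}(b) for non-probes and because the loadings of the probes tend to zero. This proves (a).

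\emph{Part (b).} Let $u_0=(1-\|u\|^2)^{1/2}>0$. At the corresponding solution, the derivative of the system with respect to the unknowns other than $u_1,\dots,u_d$ is triangular, with diagonal $(2u_0,1,\dots,1)$. Specify all entries of $\Omega_n$, except those for pairs of probes, by $H_{2n}=\xi$. By Lemma \ref{lem}(c) and the implicit function theorem, for large $n$ the core equations for $\widetilde\Omega_n$ have a solution with $\beta_i=b_0+u_i$ for $i\le d$. It converges to the unperturbed solution, uniformly for bounded $\xi$. Define the remaining entries of $\Omega_n$ by (\ref{eq:schur}). The error variances are eventually positive, so this gives an admissible $\gamma_n$. By (\ref{eq:probe}), $H_{1n}(\gamma_n)\to\mu(u)$.

\emph{Part (c).} The centered Gaussian family is a regular exponential family. It is therefore locally asymptotically normal along $\Omega_n^0\to\Omega^0$. The limit is a Gaussian shift in the local covariance parameter, whose variance is that of $\vech(WW')$ under $N(0,\Omega^0)$. Under this distribution the products of two distinct probes have variance one, and are uncorrelated with each other and with all other entries of $WW'$. Part (c) now follows from (b). \qed

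\subsection{Proofs of the Corollaries}

\emph{Corollary \ref{cor:plug}.} By Theorem \ref{thm:limit}(c) and an almost sure representation, assume that $\sqrt n\vech(S_n-\Omega_n^0)\to(X,Y)$ and $\widehat V_n\to\operatorname{diag}(I,V_2)$ almost surely. The statistic is bounded by $Q_n$ at the true value. So $H_{1n}$ and $H_{2n}$ are bounded at approximate minimizers, and Theorem \ref{thm:limit}(a) bounds the lower limit of the statistic below by the stated minimum. Theorem \ref{thm:limit}(b), with $\xi=Y$ and any $\|v\|<1$ with $v_1=0$, gives the matching upper bound.

Now take $d=k_0$ and $\mu=0$. The limit is $\chi^2_{k_0}$, while the textbook test uses one degree of freedom. Let $h$ grow. \qed\medskip

\emph{Corollary \ref{cor:complexity}.} Writing $L=GG'$ with $G$ of size $p\times m$, the existence of a decomposition is an existential sentence over the reals. So is the existence of one with a different $\Phi$. This gives membership in $\exists\R$ and $\forall\R$.

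Deciding whether integer polynomials $g_1,\dots,g_J$ of degree at most two have a common zero in the closed unit ball is $\exists\R$-complete (Schaefer 2013). Homogenize them with a variable $v_0$, and add the equation $v_0^2=\|v\|^2+v_*^2$ with another new variable $v_*$. The homogeneous system has a nonzero solution if and only if the original problem has a solution. Make it separable by appending unknowns for the pairwise sums of the variables. Its solution set remains a cone. Take $A=3$.

For (a), add the equation $v_0=1$. All solutions then lie in $\mathcal B$. By Lemma \ref{lem}, $\Omega$ has an $m$-factor decomposition if and only if there is a solution.

For (b), do not add this equation, and let $\gamma$ be the rational parameter given by Lemma \ref{lem}(b) at the solution zero. If the cone is $\{0\}$, then $\gamma$ is identified by Lemma \ref{lem}(a). Otherwise $\mathcal B$ contains a segment of solutions through zero, and $\gamma$ is not locally identified. \qed\medskip

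\emph{Corollary \ref{cor:rate}.} Use the sparse version with $A=2$ for the system
\[
x_i^2-x_{i+1}=0\quad(i<N),\qquad x_N=y,
\]
choosing $T$ and $\bar\omega$ to work for all $y\in[0,1]$. Each cell is correlated with at most six non-anchors, which come from three of the pairs in steps 2 and 3. It therefore accounts for at most $15-3=12$ slack anchors, and $m\le14N$.

At $y=0$ the only solution is zero, which gives an identified $\gamma_0$. Setting $y=n^{-1/2}$ changes one covariance by $n^{-1/2}$ and admits a solution in $\mathcal B$ with $x_1=n^{-1/2^N}$. The two sequences of Gaussian samples are mutually contiguous, which gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:dedicated}}

For (a), it suffices to show that every sequence in $\mathcal F$ has a subsequence along which the upper limit of the rejection probability is at most $\alpha$. We pass to further subsequences without comment.

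We may assume that $\gamma_n\to\gamma^*$ and that the law of $(f_i,\epsilon_i)$ converges weakly. By the moment bound, fourth moments converge, and the limit law satisfies the independence conditions. Let $V$ be the nonsingular variance of $\vech(WW')$ under the limit law. Then $\widehat V_n\to_pV$, and
\[
Z_n=\sqrt n(S_n-\Omega(\gamma_n))\to_dZ,\qquad \vech(Z)\sim N(0,V).
\]
Rescaling the variables and factors by constants does not change the statistics, so assume $\Phi^*=I_p$. Write $\Omega^*=\Omega(\gamma^*)$, $\cW=\cW(\gamma^*)$, and $\cW_0=\cW\setminus\cA$.

Let $\ell_a$ be column $a$ of $\Lambda$, and let $\iota_j$ be the $j$th coordinate vector. For vectors $y,c$, write $y\odot c=yc'+cy'$. For a matrix $P$, let $\off(P)$ be $P$ with its diagonal set to zero. On symmetric matrices define
\[
\langle P,P_1\rangle=\vech(P)'V\inv\vech(P_1),\qquad
\langle P,P_1\rangle_0=\tfrac12\tr(\Omega^{*-1}P\,\Omega^{*-1}P_1).
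\]
The matrix $Z$ is a standard Gaussian element for $\langle\cdot,\cdot\rangle$.

\medskip\emph{Step 1: the strongly identified directions.} Let $D$ be the derivative of $\Omega$ with respect to $(\pi,\beta)$ at $\gamma^*$, and let $\cJ$ be its range. The coordinates of $\pi$ are entries of $\Omega$. If $a$ is not weak, then $\beta_a$ has a nonzero effect on one of the first two kinds of moments in (\ref{eq:dedicated}), and these involve no other factor variance. So the kernel of $D$ is spanned by the directions $\beta_a$, $a\in\cW$.

Choose a maximal linearly independent set among the columns $\partial r/\partial\beta_a$, $a\in\cW\cap\cA$, at $\gamma^*$. Let $\mathcal E$ index the other columns, so that $|\mathcal E|\le e$. Deleting these other columns does not lower the rank of the derivative of $r$. Hence the constraints that fix $r$ and $\beta_a$, $a\in\mathcal E\cup\cW_0$, have linearly independent derivatives. Their common kernel $\cT$ has dimension $q-s-|\mathcal E|-|\cW_0|$, and $D$ is injective on $\cT$.

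By the implicit function theorem, for $\xi\in\cT$ there are parameters $\gamma_n(\xi)$ that give these constraints the same values as $\gamma_n$, and whose $(\pi,\beta)$ coordinates differ from those of $\gamma_n$ by $n^{-1/2}(\xi+o(1))$. Thus
\begin{equation}\label{eq:base}
\sqrt n\,\big(\Omega(\gamma_n(\xi))-\Omega(\gamma_n)\big)\to D\xi.
\end{equation}
Here and below, convergence is uniform on bounded sets of the local parameters. For $a\in\cW_0$, the coordinates $\rho_j$, $j\in B_a\setminus\{a\}$, and $\sigma_{ab}$ do not enter the constraints. They are therefore free coordinates on $\cT$, and we shift them by exactly $n^{-1/2}$ times the corresponding coordinates of $\xi$.

\medskip\emph{Step 2: orthogonal spaces for the weak factors.} The space $\cJ$ is spanned by the diagonal matrices, the matrices $\Lambda^*P\Lambda^{*\prime}$ with $P$ symmetric, and the matrices $\iota_j\odot w_a$ for non-anchors $j\in B_a$. Here $w_a$ is column $a$ of $\Lambda^*\Sigma^*$.

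Suppose $P$ is orthogonal to $\cJ$ for $\langle\cdot,\cdot\rangle_0$, and put $Y=\frac12\Omega^{*-1}P\Omega^{*-1}$. Then $Y$ has zero diagonal and $\Lambda^{*\prime}Y\Lambda^*=0$. So $W'YW$ is a linear combination of products $f_a\epsilon_j$ and $\epsilon_j\epsilon_l$ with $j\ne l$. By independence and zero means, the covariance of such a product with $WW'$ depends only on second moments. Consequently $\operatorname{Cov}(W'YW,WW')$ takes its Gaussian value, $2\Omega^*Y\Omega^*=P$. This means that
\begin{equation}\label{eq:robust}
\langle P,P_1\rangle=\tr(YP_1)=\langle P,P_1\rangle_0\quad\text{for all symmetric }P_1.
\end{equation}
By a dimension count, the two inner products give the same orthogonal complement $\cJ^\perp$, and they agree on it.

For $a\in\cW_0$, let $U_a$ be the space of vectors that are supported on $B_a$ and orthogonal to $\ell_a^*$. For $y\in U_a$, we have $\Lambda^{*\prime}y=0$ and $\Omega^*y=y$. Let $N_a$ be the span of the matrices $y\odot c$ with $y\in U_a$ and
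\begin{enumerate}
\item[(i)] $c$ orthogonal to $U_b$ for every $b\in\cW_0$ with $b>a$;
\item[(ii)] $y$ and $\Omega^{*-1}c$ having disjoint supports;
\item[(iii)] $c'\Omega^{*-1}w_a=0$.
\end{enumerate}
We have $\Omega^{*-1}(y\odot c)\Omega^{*-1}=y\odot\Omega^{*-1}c$. This matrix has zero diagonal by (ii), and it vanishes when multiplied by $\Lambda^{*\prime}$ on the left and $\Lambda^*$ on the right. Applied to $w_b$, it gives $y\,(c'\Omega^{*-1}w_b)$. That vector is zero for $b=a$ by (iii), and it vanishes on $B_b$ for $b\ne a$. Hence $N_a\subset\cJ^\perp$.

For generators $y\odot c$ of $N_a$ and $\tilde y\odot\tilde c$ of $N_b$ with $a<b$,
\[
\langle y\odot c,\tilde y\odot\tilde c\rangle_0=(y'\tilde y)(c'\Omega^{*-1}\tilde c)+(y'\tilde c)(c'\tilde y)=0,
\]
by the disjoint supports of $y$ and $\tilde y$ and by (i). So $\cJ$ and the spaces $N_a$ are mutually orthogonal for $\langle\cdot,\cdot\rangle$.

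\medskip\emph{Step 3: moving the weak factors.} Start from $\gamma_n(\xi)$ and visit the factors $a\in\cW_0$ in increasing order. At stage $a$ we change $\ell_a$ and $\beta_a$, hold all factor covariances fixed, and adjust the error variances in $B_a$ so that the diagonal of $\Omega$ stays fixed.

Write $\ell_a=\ell_a^\circ+x$, where $x$ contains the loadings that vanish at $\gamma^*$. Let $z=\sum_{b\ne a}\sigma_{ab}\ell_b$, using the current columns $\ell_b$. The off-diagonal entries of $\Omega$ that involve $B_a$ are those of
\[
\beta_a\ell_a\ell_a'+\ell_a\odot z.
\]
We maintain by induction that each current column $\ell_b$ has a limit $\bar\ell_b$. If $b$ has been visited and is isolated at $\gamma^*$, then $\bar\ell_b\in\ell_b^*+U_b$. Otherwise $\bar\ell_b=\ell_b^*$.

Let $P_n(\xi)$ be the following vector, according to the type of $a$ at $\gamma^*$. The indices $j,l$ run over the support set of $x$, meaning the non-anchors in $B_a$ with zero limiting loading, and $b$ runs over the other factors.
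\begin{center}
Type 1: $(x_j)$.\qquad Type 2: $(x_j\sigma_{ab},\ x_jx_l\text{ for }j<l)$.\qquad Type 3: $(x_j,\ \sigma_{ab})$.
\end{center}
By Step 1, $P_n$ is a nonzero polynomial map of $\xi$ of degree at most two. Let $\nu_n$ be the Euclidean norm of its coefficients. Then $\nu_n\to0$, and $P_n/\nu_n$ converges to a nonzero polynomial map $\bar P$. In particular, $\bar P(\xi)\neq0$ for almost every $\xi$. For $t_a\in\R$, set
\[
\tau=t_a/(\sqrt n\,\nu_n).
\]
In types 1 and 3, $\nu_n$ is at least a constant times $n^{-1/2}$, so we may assume that $\tau$ converges. In type 2, the coefficients of $x_j\sigma_{ab}$ include $n^{-1/2}$ times the true value of $x_j$, and a multiple of $n\inv$ that is bounded away from zero relative to $n\inv$. So the coefficients of $\tau x$ are bounded, and we may assume that $\tau x$ converges.

\smallskip\emph{Type 1.} Here $\ell_a^\circ=\iota_a$. Let $\kappa=\iota_a'\Omega^{*-1}w_a/(w_a'\Omega^{*-1}w_a)$. Replace
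\[
x\ \text{ by }\ (1-\kappa\tau)x,\qquad \beta_a\ \text{ by }\ \beta_a+\tau/(1-\kappa\tau).
\]
The change in $\Omega$ is
\[
\tau\,x\odot\big((1-\kappa\beta_a)\iota_a-\kappa z\big)+\tau\big(1-\kappa\tau-2\kappa\beta_a+\kappa^2\tau\beta_a\big)\off(xx').
\]
The second term is $O(|\tau|\nu_n^2)=o(n^{-1/2})$. Also $\beta_a\iota_a+z\to w_a$, because a column with $\bar\ell_b\ne\ell_b^*$ has $\sigma_{ab}\to0$. So $\sqrt n$ times the change converges to $t_av_a$, where
\[
v_a=\bar x\odot c,\qquad \bar x=\lim x/\nu_n\in U_a,\qquad c=\iota_a-\kappa w_a.
\]
Both $c$ and $\Omega^{*-1}c$ lie in the column span of $\Lambda^*$, which gives (i) and (ii). The choice of $\kappa$ gives (iii). Since $a$ is not isolated, $w_a$ is not a multiple of $\iota_a$, and so $c\ne0$. The new column converges to $\ell_a^*$.

\smallskip\emph{Type 2.} Replace $x$ by $(1+\tau)x$ and $\beta_a$ by $\beta_a/(1+\tau)$. The change in $\Omega$ is exactly
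\[
\tau\,\big(x\odot z+\beta_a\off(xx')\big).
\]
So $\sqrt n$ times the change converges to $t_av_a$, where
\[
v_a=\sum_{j,b}\bar P_{jb}\,\iota_j\odot\bar\ell_b+\beta_a^*\sum_{j<l}\bar P_{jl}\,\iota_j\odot\iota_l.
\]
Under $\Omega^*$, each variable in $B_a$ is uncorrelated with all other variables, and $w_a=\beta_a^*\iota_a$. This gives (ii) and (iii) for each term. Condition (i) holds because $\bar\ell_b=\ell_b^*$ for $b>a$. The new column converges to $\ell_a^*+\lim\tau x\in\ell_a^*+U_a$.

\smallskip\emph{Type 3.} Here $\ell_a^\circ$ has two nonzero entries. Fix a nonzero $y\in U_a$ supported on the same two variables. Let $g(\tau)$ be the product of the two entries of $\ell_a^\circ+\tau y$, divided by its value at $\tau=0$. Replace
\[
\ell_a^\circ\ \text{ by }\ \ell_a^\circ+\tau y,\qquad x\ \text{ by }\ g(\tau)x,\qquad \beta_a\ \text{ by }\ \beta_a/g(\tau).
\]
The covariance of the two variables is unchanged, and the change in $\Omega$ is
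\[
\tau\,y\odot(\beta_ax+z)+(g(\tau)-1)\big(x\odot z+\beta_a\off(xx')\big).
\]
Since $g(\tau)-1=O(|\tau|)$, the second term is $O(|\tau|\nu_n^2)=o(n^{-1/2})$. So $\sqrt n$ times the change converges to $t_av_a$, where
\[
v_a=y\odot c,\qquad c=\beta_a^*\sum_j\bar P_j\,\iota_j+\sum_b\bar P_b\,\bar\ell_b.
\]
Under $\Omega^*$, the two variables are uncorrelated with all others. The vector $c$ vanishes on them, and $w_a$ is supported on them. This gives (ii) and (iii), and (i) holds as in type 2. The new column converges to $\ell_a^*+(\lim\tau)\,y\in\ell_a^*+U_a$.

\smallskip
In each type, $v_a\in N_a$ is a continuous function of $\xi$ and of $t_b$, $b<a$. The vectors $\bar\ell_b$ are nonzero and have disjoint supports outside $B_a$, so $v_a\neq0$ whenever $\bar P(\xi)\ne0$.

At the end, rescale each factor of type 3 in $\cW_0$ so that its anchor has loading one. None of these operations changes $\gamma_\cA$, so the result satisfies $H_0$. The formulas involve a division by zero at finitely many values of each $\tau$. The resulting covariance matrix is a polynomial in the $\tau$'s, so at those values it is a limit of covariance matrices satisfying $H_0$. This does not affect the infimum. With (\ref{eq:base}), we obtain matrices $\Omega_n(\xi,t)$ in the closure of the null model such that
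\begin{equation}\label{eq:expansion}
\sqrt n\,\big(\Omega_n(\xi,t)-\Omega(\gamma_n)\big)\to D\xi+\sum_{a\in\cW_0}t_a\,v_a\big(\xi,(t_b)_{b<a}\big).
\end{equation}

\medskip\emph{Step 4: counting degrees of freedom.} Let $D\hat\xi$ be the orthogonal projection of $Z$ onto $D\cT$. Let $Z_a$ be its projection onto $N_a$, and let $Z_0$ be its projection onto the orthogonal complement of all these spaces. These projections are independent by Step 2. The vector $\hat\xi$ has a density on $\cT$, so almost surely every $v_a$ is nonzero at $\hat\xi$. Define recursively
\[
\hat v_a=v_a\big(\hat\xi,(\hat t_b)_{b<a}\big),\qquad \hat t_a=\langle Z_a,\hat v_a\rangle/\|\hat v_a\|^2.
\]
Then
\begin{equation}\label{eq:final}
\Big\|Z-D\hat\xi-\sum_a\hat t_a\hat v_a\Big\|^2=\|Z_0\|^2+\sum_{a\in\cW_0}\|Z_a-\hat t_a\hat v_a\|^2.
\end{equation}
Given $Z_0$, $\hat\xi$, and $Z_b$ for $b<a$, the vector $\hat v_a\in N_a$ is fixed and $Z_a$ is standard Gaussian on $N_a$. The term for $a$ is therefore conditionally $\chi^2_{\dim N_a-1}$. So (\ref{eq:final}) is chi-squared with
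\[
k-\dim\cT-|\cW_0|=k-q+s+|\mathcal E|
\]
degrees of freedom.

The pair $(\hat\xi,\hat t)$ is an almost everywhere continuous function of $Z$. Apply the same function to $Z_n$, and evaluate the GMM objective function at the resulting $\Omega_n(\xi,t)$. This value is an upper bound for $AR_n(r_0)$. By (\ref{eq:expansion}) and the extended continuous mapping theorem, it converges in distribution to (\ref{eq:final}). Since $|\mathcal E|\le e$, part (a) follows.

\medskip\emph{Parts (b) and (c).} Under the distribution in (b), choose for each $a$ a factor $b$ with $\sigma_{ab}\ne0$ and a non-anchor $j_0\in B_a$ with $\lambda_{j_0}\ne0$. Any parameter value whose covariance matrix is near the true one satisfies $\lambda_j=\Omega_{jb}/\Omega_{ab}$ for $j\in B_a$, and $\beta_a=\Omega_{aj_0}/\lambda_{j_0}$. So $\gamma$ is a smooth function of $\Omega(\gamma)$ there, and the null model is locally a continuously differentiable manifold of dimension $q-s$. The statistic converges to $\chi^2_{k-q+s}$ by the standard argument, which gives (b).

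If $\cA$ is empty, then $D\cT=\cJ$, and the residual in (\ref{eq:final}) lies in $\cJ^\perp$. The likelihood ratio discrepancy at $\Omega_n(\xi,t)$ equals $n\|S_n-\Omega_n(\xi,t)\|_0^2+o_p(1)$. By (\ref{eq:robust}), it converges to the same limit (\ref{eq:final}), which gives (a) for this statistic. Under the distribution in (b), the statistic converges to the squared $\|\cdot\|_0$-distance from $Z$ to $\cJ$. This is $\chi^2_{k-q}$, again by (\ref{eq:robust}). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amemiya, Y., and T. W. Anderson (1990). Asymptotic chi-square tests for a large class of factor analysis models. \emph{Annals of Statistics} 18, 1453--1463.

Anderson, T. W., and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.

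Andrews, I., and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.

Attanasio, O., S. Cattan, E. Fitzsimons, C. Meghir, and M. Rubio-Codina (2020). Estimating the production function for human capital: Results from a randomized controlled trial in Colombia. \emph{American Economic Review} 110, 48--85.

Bekker, P. A., and J. M. F. ten Berge (1997). Generic global identification in factor analysis. \emph{Linear Algebra and its Applications} 264, 255--263.

Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

Cox, G. F. (2020). Weak identification with bounds in a class of minimum distance models. arXiv:2012.11222.

Cox, G. F. (2024). Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329, first posted in 2022.

Cunha, F., and J. J. Heckman (2008). Formulating, identifying and estimating the technology of cognitive and noncognitive skill formation. \emph{Journal of Human Resources} 43, 738--782.

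Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.

Guggenberger, P., F. Kleibergen, S. Mavroeidis, and L. Chen (2012). On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80, 2649--2666.

Han, S., and A. McCloskey (2019). Estimation and inference with a (nearly) singular Jacobian. \emph{Quantitative Economics} 10, 1019--1068.

Heckman, J., R. Pinto, and P. Savelyev (2013). Understanding the mechanisms through which an influential early childhood program boosted adult outcomes. \emph{American Economic Review} 103, 2052--2086.

Inoue, A., \`O. Jord\`a, and G. M. Kuersteiner (2025). Uniform validity of the subset Anderson--Rubin test under heteroskedasticity and nonlinearity. arXiv:2507.01167.

Mn\"ev, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346. Springer.

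Schaefer, M. (2013). Realizability of graphs and linkages. In \emph{Thirty Essays on Geometric Graph Theory}, 461--482. Springer.

Stock, J. H., and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

Tun\c{c}el, L., S. A. Vavasis, and J. Xu (2023). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wilson, E. B., and J. Worcester (1939). The resolution of six tests into three general factors. \emph{Proceedings of the National Academy of Sciences} 25, 73--77.

\endgroup

\end{document}
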